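# A Short Proof of High-Dimensional Consistency of Rank Estimation Criteria in the Normal Multivariate Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria of AIC, BIC and $\mathrm C_p$ type are used to estimate the rank of a coefficient matrix in the normal multivariate linear model. Fujikoshi and Sakurai gave conditions for their consistency when the maximal rank $q$ is fixed, the dimension $p$ and the sample size $n$ tend to infinity with $p/n\to c\in[0,1)$, and the nonzero noncentrality roots are of order $n$ or $np$. We give a short, self-contained proof of their main theorem and of its $\mathrm C_p$ counterpart. Hotelling's $T^2$ distribution and Chebyshev's inequality determine all the sample roots up to a factor tending to one, whatever the size of the noncentrality, and consistency is then read off from the signs of successive differences of the criterion. One argument covers both orders of noncentrality and the case $c=0$, with no perturbation expansion. It also shows that the ranges of the tuning parameter are sharp apart from their endpoints. The results carry over to ridge-type criteria under a condition on the smallest root of the covariance matrix, which cannot simply be omitted.

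*AMS 2000 subject classification:* primary 62H12; secondary 62H30

*Key Words and Phrases:* AIC, BIC, $\mathrm C_p$, Characteristic roots, Consistency, High-dimensional framework, Hotelling's $T^2$, Multivariate linear model, Rank, Tuning parameter.

## 1 Introduction

This paper deals with estimating the rank of $\mathbf{C\Theta}$, where $\mathbf\Theta$ is the $k\times p$ coefficient matrix of a normal multivariate linear model and $\mathbf C$ is a known $q\times k$ matrix. Choosing the rank in reduced-rank regression and choosing the number of discriminant functions are two instances.

Anderson (1951) obtained likelihood ratio tests for the rank, and Fujikoshi and Veitch (1979) introduced estimators based on AIC and $\mathrm C_p$. For fixed $p$ these two estimators are inconsistent (Fujikoshi (1985)). The situation changes when $q$ is fixed and

$$p\to\infty,\qquad n\to\infty,\qquad p/n\to c\in[0,1). \tag{1}$$

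Fujikoshi (2014) gave conditions for their consistency under (1). Fujikoshi and Sakurai (2015), referred to below as FS, treated two families $\mathrm{IC}_\nu$ and $\mathrm C_{p\nu}$ with a tuning parameter $\nu$, for noncentrality roots of order $n$ or $np$. Their main theorem gives ranges of $\nu$ in which $\mathrm{IC}_\nu$ is consistent. Our numbering and comments refer to that technical report; the journal version is Fujikoshi and Sakurai (2016). Bai, Choi and Fujikoshi (2018) studied the underlying sample roots without normality, using random matrix theory.

The proof in FS starts from a quoted reduction to two $q\times q$ Wishart matrices and treats the two orders of noncentrality separately. In the case of order $np$, some sample roots diverge while the others stay bounded. FS recover the bounded ones by expanding an inverse square root to second order, partitioning the result, and applying a perturbation formula of Lawley (1959).

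We avoid these steps by means of a single statement. If $\ell_j$ and $\omega_j$ are the sample and noncentrality roots, $q$ is fixed, and $p$ and $m=n-k-p+1$ tend to infinity, then

$$\frac{m\,\ell_j}{p+\omega_j}\xrightarrow{p}1,\qquad j=1,\dots,q, \tag{2}$$

with no condition on the $\omega_j$. The $\ell_j$ are the roots of a $q\times q$ matrix whose quadratic form in any given direction is a ratio of two chi-square variables. Each such form has small *relative* error, and relative errors pass directly to the characteristic roots, however different their sizes.

The ingredients are classical. The chi-square ratio is the distribution of Hotelling's (1931) statistic, and we reproduce its textbook derivation (see Muirhead (1982), Section 3.2). Scaling a matrix to get relative bounds on its roots is an idea from Ostrowski (1959) and Demmel and Veselić (1992). Reading a rank criterion as a threshold rule for roots appears in Bunea, She and Wegkamp (2011, Proposition 1), for errors with independent entries of equal variance. Our contribution is to combine these into (2) and so obtain a proof that uses no lemma of FS, no matrix central limit theorem and no random matrix limit theory.

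Section 2 sets up the model and the criteria, and Section 3 states the consistency results. Section 4 treats ridge-type criteria, and Section 5 contains some remarks. Proofs are in the Appendix, where A.1 contains the whole proof of the main theorem.

## 2 Rank Estimation Criteria

### 2.1 The Model and Its Characteristic Roots

Let $\mathbf Y$ be an $n\times p$ matrix with independent normal rows, common covariance matrix $\mathbf\Sigma>0$, and mean $\mathbf{X\Theta}$. Here $\mathbf X$ is a known $n\times k$ matrix of rank $k$, and $\mathbf C$ has rank $q$. We take $n-k\ge p\ge q$ and write $m=n-k-p+1$. With $\hat{\mathbf\Theta}=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf Y$ and $\mathbf H=\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf C'$, put

$$\mathbf S_e=(\mathbf Y-\mathbf X\hat{\mathbf\Theta})'(\mathbf Y-\mathbf X\hat{\mathbf\Theta}),\qquad \mathbf S_h=(\mathbf C\hat{\mathbf\Theta})'\mathbf H^{-1}\mathbf C\hat{\mathbf\Theta}.$$

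Let $\ell_1\ge\dots\ge\ell_q>0$ be the nonzero characteristic roots of $\mathbf S_h\mathbf S_e^{-1}$.

We use the usual canonical form. Define

$$\mathbf Z=\mathbf H^{-1/2}\mathbf C\hat{\mathbf\Theta}\mathbf\Sigma^{-1/2},\qquad \mathbf M=\mathbf H^{-1/2}\mathbf{C\Theta}\mathbf\Sigma^{-1/2},\qquad \mathbf G=\mathbf Q'\mathbf Y\mathbf\Sigma^{-1/2},$$

where the $n-k$ columns of $\mathbf Q$ are an orthonormal basis of the orthogonal complement of the column space of $\mathbf X$. The rows of $\mathbf H^{-1/2}\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf X'$ and of $\mathbf Q'$ together form an orthonormal system. Hence all entries of $\mathbf Z-\mathbf M$ and $\mathbf G$ are independent $\mathrm N(0,1)$.

With $\mathbf S=\mathbf G'\mathbf G$ we have $\mathbf S_e=\mathbf\Sigma^{1/2}\mathbf S\mathbf\Sigma^{1/2}$ and $\mathbf S_h=\mathbf\Sigma^{1/2}\mathbf Z'\mathbf Z\mathbf\Sigma^{1/2}$. So $\ell_1,\dots,\ell_q$ are the roots of the $q\times q$ matrix

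$$\mathbf T=\mathbf Z\mathbf S^{-1}\mathbf Z'. \tag{3}$$

The noncentrality matrix is $\mathbf\Omega=\mathbf M\mathbf M'$, with roots $\omega_1\ge\dots\ge\omega_q\ge0$. The number of positive $\omega_j$ equals $\operatorname{rank}(\mathbf{C\Theta})$.

### 2.2 Criteria with a Tuning Parameter

Both families of FS have the form

$$F_j=n\sum_{i=j+1}^q g(\ell_i)-\nu(p-j)(q-j),\qquad j=0,\dots,q. \tag{4}$$

The choice $g(x)=\log(1+x)$ gives $\mathrm{IC}_\nu$, and $g(x)=x$ gives $\mathrm C_{p\nu}$. Throughout, $g$ is one of these two functions. The rank is estimated by a minimizer $\hat j$ of $F_j$. The criteria based on AIC, BIC and $\mathrm C_p$ are $\mathrm A=\mathrm{IC}_2$, $\mathrm B=\mathrm{IC}_{\log n}$ and $\mathrm C=\mathrm C_{p2}$.

## 3 High-Dimensional Consistency

The parameters and the design may vary with $n$. The assumptions are those of FS.

- **A1** (True model): The model of Section 2.1 holds, and $\operatorname{rank}(\mathbf{C\Theta})=j_*$ for a fixed $j_*\in\{0,\dots,q\}$.
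- **A2** (Framework): $q$ is fixed, (1) holds, and $k/n\to0$.
- **A3** (Order $n$): $\omega_j/n\to\delta_j^*\in(0,\infty)$ for $1\le j\le j_*$.
- **A4** (Order $np$): $\omega_j/(np)\to\xi_j^*\in(0,\infty)$ for $1\le j\le j_*$.

A criterion is *consistent* if $P(\hat j=j_*)\to1$. When $c=0$, we read $-c^{-1}\log(1-c)$ as $1$, and $c^{-1}$ times a positive number as $\infty$. When $j_*=0$, conditions involving $\delta^*_{j_*}$ are omitted.

**Theorem 1.** *Assume A1 and A2, and let $\nu$ be a constant.*

1. *Under A3, $\mathrm{IC}_\nu$ is consistent if*
$$-\frac1c\log(1-c)<\nu<-\frac1c\log(1-c)+\frac1c\log(1+\delta^*_{j_*}).$$
2. *Under A4, $\mathrm{IC}_\nu$ is consistent if $\nu>-c^{-1}\log(1-c)$.*

**Theorem 2.** *Assume A1 and A2, and let $\nu$ be a constant.*

1. *Under A3, $\mathrm C_{p\nu}$ is consistent if*
$$\frac1{1-c}<\nu<\frac1{1-c}+\frac{\delta^*_{j_*}}{c(1-c)}.$$
2. *Under A4, $\mathrm C_{p\nu}$ is consistent if $\nu>(1-c)^{-1}$.*

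These are Theorems 1 and 2 of FS. The lower bound in their Theorem 2 is printed as $-(1-c)^{-1}$. This is a misprint, since $\nu=0$ always selects rank $q$, and their Section 3.2 uses the bound given here.

Both theorems are special cases of the next result, which needs neither A3 nor A4 and lets $\nu$ depend on $n$. Define the nonrandom thresholds

$$t_j=\frac np\,g\!\left(\frac{p+\omega_j}{m}\right),\qquad t_1\ge\dots\ge t_q. \tag{5}$$

**Proposition 1.** *Assume A1. Let $q$ be fixed, $p\to\infty$ and $m\to\infty$, and let $\nu=\nu_n>0$ be nonrandom.*

1. *The criterion (4) is consistent if*
$$\limsup\,(t_{j_*+1}/\nu)<1<\liminf\,(t_{j_*}/\nu).$$
*The left inequality is omitted if $j_*=q$, and the right one if $j_*=0$.*
2. *If $j_*<q$ and $\liminf\,(t_{j_*+1}/\nu)>1$, then $P(\hat j>j_*)\to1$. If $j_*>0$ and $\limsup\,(t_{j_*}/\nu)<1$, then $P(\hat j<j_*)\to1$.*

The endpoints in Theorems 1 and 2 are the limits of $t_{j_*+1}$ and $t_{j_*}$. For $0<j_*<q$, part (2) therefore shows that consistency fails for every positive constant $\nu$ outside the closure of the stated range.

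**Corollary 1.** *Assume A1 and A2, and let $c_a\approx0.797$ be the positive solution of $2c+\log(1-c)=0$.*

1. *Let $c<c_a$. Then $\mathrm A$ is consistent under A4, and also under A3 if $\log(1+\delta^*_{j_*})>2c+\log(1-c)$.*
2. *$\mathrm B$ is consistent under A4. Under A3 with $c>0$ and $j_*\ge1$, it underestimates the rank with probability tending to one.*
3. *Let $c<1/2$. Then $\mathrm C$ is consistent under A4, and also under A3 if $\delta^*_{j_*}>c(1-2c)$.*

This contains Corollaries 1–3 of FS, where the right sides of the two conditions on $\delta^*_{j_*}$ carry an extra factor $j_*-j\ge1$.

## 4 Ridge-Type Criteria

FS also consider the criteria obtained by replacing $\ell_j$ in (4) with the nonzero roots $\tilde\ell_1\ge\dots\ge\tilde\ell_q$ of $\mathbf S_h(\mathbf S_e+\lambda\mathbf I_p)^{-1}$, where $\lambda=\operatorname{tr}\mathbf S_e/(np)$. The distribution of these roots depends on $\mathbf\Sigma$. Writing $\mathrm{ch}_{\min}$ for the smallest characteristic root, we assume the following.

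- **A5** (Covariance matrix): $\operatorname{tr}\mathbf\Sigma/\{np\,\mathrm{ch}_{\min}(\mathbf\Sigma)\}\to0$.

**Theorem 3.** *Under A1, A2 and A5, Theorems 1 and 2, Proposition 1 and Corollary 1 also hold for the ridge-type criteria.*

Theorem 3 of FS assumes, in place of A5, only that $p^{-1}\operatorname{tr}\mathbf\Sigma$ converges. That is not sufficient. In Appendix A.3 we give a sequence with $p^{-1}\operatorname{tr}\mathbf\Sigma\to1$ for which the ridge-type versions of A, B and C are all inconsistent whenever $j_*\ge2$.

## 5 Concluding Remarks

For normal errors and fixed $q$, the consistency theorems of FS follow from the relative approximation (2). Assumptions A2–A4 enter only in computing the limits of the two numbers $t_{j_*}$ and $t_{j_*+1}$. In particular, Proposition 1 also applies when $k$ is proportional to $n$, or when the $\omega_j$ have different orders, provided $p$ and $n-k-p$ tend to infinity.

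We have not treated values of $\nu$ at the endpoints, growing $q$, nonnormal errors, or the case $p>n-k$.

## Appendix

### A.1 The Proofs of Theorems 1 and 2

For symmetric matrices, $\mathbf A\le\mathbf B$ means that $\mathbf B-\mathbf A$ is nonnegative definite. By the Courant–Fischer formula, each ordered root of $\mathbf A$ is then at most the corresponding root of $\mathbf B$.

**Lemma 1.** *In the model of Section 2.1, let $q$ be fixed, $p\to\infty$ and $m\to\infty$. Then (2) holds for every sequence of noncentrality matrices.*

**Proof.** For fixed $\boldsymbol z\neq\mathbf 0$ in $\mathbb R^p$,

$$\boldsymbol z'\boldsymbol z/\boldsymbol z'\mathbf S^{-1}\boldsymbol z\sim\chi^2_m. \tag{6}$$

Indeed, the law of $\mathbf G$ is unchanged by right multiplication by an orthogonal matrix, so we may take $\boldsymbol z$ to be the first coordinate vector. By the Schur complement formula, $1/(\mathbf S^{-1})_{11}$ is the squared distance from the first column of $\mathbf G$ to the span of the other $p-1$ columns. Given those columns, it is chi-square with $n-k-(p-1)=m$ degrees of freedom.

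Put $\mathbf D=p\mathbf I_q+\mathbf\Omega$. Let $\boldsymbol a\in\mathbb R^q$ be a nonrandom unit vector, which may depend on $n$. The vector $\boldsymbol z=\mathbf Z'\boldsymbol a$ is $\mathrm N_p(\mathbf M'\boldsymbol a,\mathbf I_p)$ and independent of $\mathbf S$. So (3) and (6) give $\boldsymbol a'\mathbf T\boldsymbol a=U/V$, where $U=\boldsymbol z'\boldsymbol z$ and $V\sim\chi_m^2$. Now

$$\mathrm E\,U=\boldsymbol a'\mathbf D\boldsymbol a\ge p,\qquad \operatorname{Var}U=2p+4\boldsymbol a'\mathbf\Omega\boldsymbol a\le4\,\mathrm E\,U .$$

Thus $U/\mathrm E\,U$ and $V/m$ have mean one and variances at most $4/p$ and $2/m$. By Chebyshev's inequality,

$$\frac{m\,\boldsymbol a'\mathbf T\boldsymbol a}{\boldsymbol a'\mathbf D\boldsymbol a}\xrightarrow{p}1. \tag{7}$$

By homogeneity, (7) holds for all nonrandom $\boldsymbol a\ne\mathbf 0$.

Let $\mathbf R=m\mathbf D^{-1/2}\mathbf T\mathbf D^{-1/2}$. Taking $\boldsymbol a=\mathbf D^{-1/2}\boldsymbol u$ in (7) shows that $\boldsymbol u'\mathbf R\boldsymbol u\xrightarrow{p}\boldsymbol u'\boldsymbol u$ for each fixed $\boldsymbol u$. Applying this to the coordinate vectors and their pairwise sums gives $\mathbf R\xrightarrow{p}\mathbf I_q$ entrywise. Since $q$ is fixed, the spectral norm $\varepsilon=\|\mathbf R-\mathbf I_q\|$ tends to zero in probability. Finally,

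$$(1-\varepsilon)\mathbf D\le m\mathbf T\le(1+\varepsilon)\mathbf D,$$

and comparing $j$th roots gives $|m\ell_j/(p+\omega_j)-1|\le\varepsilon$. $\square$

**The Proof of Proposition 1**

The function $g(x)$ is increasing and $g(x)/x$ is nonincreasing. Hence $g(sx)/g(x)$ lies between $1$ and $s$ for all $s,x>0$, and Lemma 1 gives $n\,g(\ell_j)/(p\,t_j)\xrightarrow{p}1$. For $1\le j\le q$, (4) now yields

$$
\begin{aligned}
F_{j-1}-F_j&=n\,g(\ell_j)-\nu(p+q-2j+1)\\
&=\nu(p+q-2j+1)\left[\frac{t_j}{\nu}\{1+\mathrm o_p(1)\}-1\right].
\end{aligned}\tag{8}
$$

Recall that $t_j$ is nonincreasing in $j$. Under the condition of (1), with probability tending to one, (8) is positive for all $j\le j_*$ and negative for all $j>j_*$. Then $F_j$ strictly decreases up to $j_*$ and strictly increases afterwards, so $\hat j=j_*$.

In the same way, the first condition of (2) makes $F_j$ strictly decrease up to $j_*+1$, and the second makes it strictly increase from $j_*-1$ on. $\square$

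**The Proofs of Theorems 1 and 2**

By A2, $m/n\to1-c$, so Proposition 1 applies and it remains to evaluate two limits. If $j_*<q$, then $\omega_{j_*+1}=0$ and

$$t_{j_*+1}=\frac nm\cdot\frac{g(p/m)}{p/m}\ \to\ \frac1c\,g\!\left(\frac c{1-c}\right).$$

For $c=0$ the limit is $g'(0)=1$. If $j_*>0$, then

$$t_{j_*}\to\frac1c\,g\!\left(\frac{c+\delta^*_{j_*}}{1-c}\right)\ \text{ under A3},\qquad t_{j_*}\to\infty\ \text{ under A4}.$$

The first of these is $\infty$ for $c=0$. The second holds because $\omega_{j_*}/m\to\infty$ and $n/p\ge1$.

With $g(x)=\log(1+x)$ these limits are the endpoints in Theorem 1, and with $g(x)=x$ they are the endpoints in Theorem 2. Proposition 1(1) completes both proofs. $\square$

On the event used above, $j_*$ also minimizes $F_j$ over every subset of $\{0,\dots,q\}$ containing $j_*$. The theorems therefore hold for such subfamilies of candidate ranks, as remarked in FS.

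### A.2 The Proof of Corollary 1

For (1) and (3), put $\nu=2$ in Theorems 1 and 2. The function $-c^{-1}\log(1-c)$ increases from $1$ and equals $2$ at $c_a$, and $(1-c)^{-1}<2$ exactly when $c<1/2$. The upper bounds rearrange to the stated conditions on $\delta^*_{j_*}$.

For (2), put $\nu=\log n$ in Proposition 1. Since $t_{j_*+1}$ is bounded, $t_{j_*+1}/\nu\to0$. Under A3 with $c>0$, $t_{j_*}$ is bounded as well, and Proposition 1(2) gives underestimation.

Under A4, $t_{j_*}=(n/p)\{\log p+\mathrm O(1)\}$. Fix $b\in(c,1)$. Eventually $e\le p\le bn$, and $x/\log x$ increases for $x\ge e$. Hence

$$\liminf\frac{t_{j_*}}{\log n}=\liminf\frac{n/\log n}{p/\log p}\ge\lim\frac{n/\log n}{bn/\log(bn)}=\frac1b>1,$$

and Proposition 1(1) applies. $\square$

### A.3 The Proof of Theorem 3 and a Counterexample

Let $\eta=\lambda/\mathrm{ch}_{\min}(\mathbf S_e)$. Then $\mathbf S_e\le\mathbf S_e+\lambda\mathbf I_p\le(1+\eta)\mathbf S_e$. The $\tilde\ell_j$ are the roots of

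$$\tilde{\mathbf T}=\mathbf Z\mathbf\Sigma^{1/2}(\mathbf S_e+\lambda\mathbf I_p)^{-1}\mathbf\Sigma^{1/2}\mathbf Z',$$

and inversion gives $(1+\eta)^{-1}\mathbf T\le\tilde{\mathbf T}\le\mathbf T$. Therefore $\ell_j/(1+\eta)\le\tilde\ell_j\le\ell_j$.

We use the following bound (Davidson and Szarek (2001), Theorem II.13). If $\mathbf G$ is $N\times p$ with independent $\mathrm N(0,1)$ entries and $N\ge p$, then for $t>0$ its smallest singular value is below $\sqrt N-\sqrt p-t$ with probability at most $e^{-t^2/2}$.

Taking $N=n-k$ and $t=(\sqrt N-\sqrt p)/2$ gives $1/\mathrm{ch}_{\min}(\mathbf S)=\mathrm O_p(1/n)$ under A2. Also $\mathrm E\,\lambda\le p^{-1}\operatorname{tr}\mathbf\Sigma$ and $\mathrm{ch}_{\min}(\mathbf S_e)\ge\mathrm{ch}_{\min}(\mathbf\Sigma)\,\mathrm{ch}_{\min}(\mathbf S)$. So $\eta\xrightarrow{p}0$ by A5, and (2) holds for $\tilde\ell_j$. Since (2) is the only probabilistic fact used after Lemma 1, Theorem 3 follows. $\square$

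**Counterexample without A5.** Assume A1 and A2 with $j_*\ge2$, and let $\mathbf\Sigma=\operatorname{diag}(p,n^{-4},\dots,n^{-4})$, so that $p^{-1}\operatorname{tr}\mathbf\Sigma\to1$. As $\mathbf\Theta$ varies, $\mathbf M$ ranges over all $q\times p$ matrices, so we may choose $\mathbf\Theta$ to satisfy either A3 or A4.

We have $\tilde{\mathbf T}\le\lambda^{-1}\mathbf Z\mathbf\Sigma\mathbf Z'$. Applying the Courant–Fischer formula to vectors orthogonal to the first column of $\mathbf Z$ gives

$$\tilde\ell_2\le\lambda^{-1}n^{-4}\operatorname{tr}\mathbf Z\mathbf Z'.$$

Here $\lambda\ge(\mathbf S)_{11}/n\xrightarrow{p}1$ and $\mathrm E\operatorname{tr}\mathbf Z\mathbf Z'=pq+\operatorname{tr}\mathbf\Omega=\mathrm O(n^2)$. Thus $n\tilde\ell_2\xrightarrow{p}0$. For $\nu=2$ or $\nu=\log n$, the first line of (8), with $\tilde\ell_j$ in place of $\ell_j$, is then negative for all $j\ge2$ with probability tending to one. Hence $P(\hat j\le1)\to1$, although $j_*\ge2$.
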